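# Likelihood ratio fluctuations at the detection threshold of the spiked Wigner model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a rank-one spike with bounded i.i.d. entries in a Gaussian Wigner matrix. El Alaoui, Krzakala and Jordan showed that the log-likelihood ratio is asymptotically normal strictly below the reconstruction threshold. We find its limit law under the alternative at the threshold, and in a window around it, for every prior whose phase transition is continuous. The answer depends on the skewness $\kappa$ of the prior. If $\kappa^2<2$, the law is Gaussian with variance $\frac16\log N$, and the same holds under the null. In the only remaining case, $\kappa^2=2$, normality fails: the fluctuations are polynomial in $N$, and the limit is the maximum of an integrated Brownian motion with polynomial drift. For the two-community prior at its tricritical point, they have order $N^{1/5}$. The proofs combine the cavity method with a Hopf–Lax formula that holds at the scale of the fluctuations.

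## 1. Introduction

The likelihood ratio (LR) determines how well a low-rank signal can be detected in a large random matrix. For rotationally invariant spikes it is a function of the eigenvalues, and random matrix theory describes it both below the spectral threshold (Onatski et al., 2013) and near it (Landon, 2022; Johnstone et al., 2024). For spikes with independent entries, the LR is instead the partition function of a spin glass.

We work with the spiked Wigner model
$$Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N.\tag{1}$$
The $W_{ij}$ are independent standard Gaussians. The $x_i^*$ are i.i.d. from a prior $P$ with mean zero, unit variance and support in $[-K,K]$. We write $\kappa=\int x^3\,dP$.

The main theorem of El Alaoui, Krzakala and Jordan (2018), henceforth EKJ, concerns a fixed $\lambda$ below the reconstruction threshold $\lambda_c$. It states that
$$\log L\rightsquigarrow\mathcal N(\pm\mu,2\mu),\qquad \mu=\tfrac14(-\log(1-\lambda)-\lambda),$$
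with the plus sign under the alternative and the minus sign under the null. When the transition is continuous, $\lambda_c=1$ and $\mu$ diverges at the threshold. The behavior there has recently been understood for the Rademacher prior, where the null model is the Sherrington–Kirkpatrick (SK) model. Du and Huang (2026) proved that the fluctuations remain Gaussian, with variance $\frac16\log N$.

We carry the theorem of EKJ to the threshold for all bounded priors with a continuous transition. The Gaussian law turns out to persist exactly when $\kappa^2<2$. For $\kappa^2=2$ a different law appears. For instance, take the two-point prior whose atoms have masses $\frac12\pm\frac1{\sqrt{12}}$. Under the alternative at $\lambda=\lambda_c=1$,
$$N^{-1/5}\log L\ \rightsquigarrow\ \max_{u\ge0}\Big\{\int_0^uB(v)\,dv-\frac38u^4\Big\},$$
where $B$ is a standard Brownian motion.

Section 2 classifies the continuous transitions, and Section 3 states the results. Section 4 collects the tools. Sections 5–7 prove the non-Gaussian limit, and Section 8 proves the Gaussian one. Scalar computations are in the Appendix.

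## 2. The LR, the RS potential and the order of the transition

### 2.1 The LR and the RS potential

Let $\mathbb P_\lambda$ be the law of (1), and let $L=d\mathbb P_\lambda/d\mathbb P_0$. Consider the scalar channel $y_r=rx^*+W_r$, where $x^*\sim P$ and $W$ is a Brownian motion. Set
$$\Lambda(y,r)=\int e^{yx-rx^2/2}\,dP(x),\qquad \Lambda_r=\Lambda(y_r,r),\qquad \psi(r)=\mathbb E\log\Lambda_r.$$
The replica-symmetric (RS) potential is $F(\lambda,q)=\psi(\lambda q)-\lambda q^2/4$. The threshold $\lambda_c$ is the largest $\lambda$ for which $\sup_{q\ge0}F(\lambda,q)=0$. Equivalently,
$$1/\lambda_c=\sup_{r>0}4\psi(r)/r^2.$$

### 2.2 The order of the transition

The last ratio tends to $1$ at zero and to $0$ at infinity. If its supremum is attained at some $r>0$, then $F(\lambda_c,\cdot)$ has a positive maximizer and the transition is discontinuous. Otherwise $\lambda_c=1$ and
$$\psi(r)<r^2/4\quad\text{for all }r>0.\tag{C}$$
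We call the transition *continuous* in this case.

**Lemma 1.** *Under (C), there are a finite integer $k\ge3$ and a constant $c_*>0$ such that*
$$\psi(r)=r^2/4-c_*r^k+O(r^{k+1}).\tag{2}$$
*Moreover $\kappa^2\le2$, and $k=3$ if and only if $\kappa^2<2$.*

We call $k$ the *order* of the prior. Both $k=3$ and $k\ge4$ occur.

**Lemma 2.** *Let $P$ have two atoms, of masses $p$ and $1-p$. If $p(1-p)\ge\frac16$, then (C) holds. If the inequality is strict, $k=3$. If it is an equality, $k=4$ and $c_*=3/8$.*

This prior models two communities of unequal sizes. The point $p(1-p)=\frac16$ has long been identified as the one where its transition changes type (Barbier et al., 2016; Caltagirone et al., 2016; Lesieur et al., 2017).

## 3. Fluctuations at the reconstruction threshold

For $k\ge4$ and $\theta\in\mathbb R$, define
$$\rho=N^{-\frac1{2k-3}},\qquad S=N^{\frac{k-3}{2k-3}},$$
$$\Xi(u)=\int_0^uB(v)\,dv+\frac\theta4u^2-c_*u^k,\qquad \mathcal M_\theta=\max_{u\ge0}\Xi(u).$$

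**Theorem 3.** *Assume (C) and $\kappa^2=2$, so that $k\ge4$. Fix $\theta\in\mathbb R$ and let $\lambda=1+\theta\rho^{k-2}$. Under $\mathbb P_\lambda$,*
$$S^{-1}\log L\rightsquigarrow\mathcal M_\theta,\qquad\text{and}\qquad S^{-1}D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)\to\mathbb E\mathcal M_\theta<\infty.$$

Since $\Pr(\Xi(u)>0)\to\frac12$ as $u\to0$, Blumenthal's zero-one law gives $\mathcal M_\theta>0$ almost surely. Also $\mathcal M_\theta\ge\Xi(1)$, so $\mathcal M_\theta$ is unbounded. The limit is therefore nondegenerate and not Gaussian. For $k=4$, the scale is $N^{1/5}$ and the window has width $N^{-2/5}$.

**Theorem 4.** *Assume (C) and $\kappa^2<2$. Fix $\theta,s_0>0$. For $0\le\lambda\le1+\theta N^{-1/3}$, put*
$$\omega=\max(1-\lambda,N^{-1/3}),\qquad \mu=\tfrac14(-\log\omega-1+\omega).$$
*There is $C=C(P,\theta,s_0)$ such that, for large $N$ and $|s|\le s_0$,*
$$\Big|\mathbb Ee^{\mathrm is\log L}-e^{(\pm\mathrm is-s^2)\mu}\Big|\le\frac{C|s|}{\sqrt{N\omega^3}},\tag{3}$$
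*with the plus sign under $\mathbb P_\lambda$ and the minus sign under $\mathbb P_0$. In particular, if $\lambda=1+O(N^{-1/3})$, then*
$$\frac{\log L\mp\frac1{12}\log N}{\sqrt{\frac16\log N}}\rightsquigarrow\mathcal N(0,1),\qquad D_{\mathsf{KL}}(\mathbb P_\lambda,\mathbb P_0)=\tfrac1{12}\log N+O(1).$$

For fixed $\lambda<1$, (3) is the estimate of EKJ. Versions for non-Gaussian noise, also away from the threshold, are due to Chung et al. (2022) and Choo et al. (2026).

The closest results at the threshold concern the SK model. Dey and Kang (2026) reached distance $N^{-1/3}$ from the critical point. Du and Huang (2026) reached the point itself, so the Rademacher null case of the critical limit in Theorem 4 is theirs. Cheng et al. (2026) continued into the low-temperature side, and Du et al. (2026) found the variance $\frac16\log N$ in symmetric perceptrons. The last three papers use a reweighted second moment to compare with a spherical model.

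Our proofs use no random matrix input and allow skewed priors. Theorem 3 shows that, under the alternative, the spherical model does not give the correct order of magnitude for every continuous transition. We know of no earlier result of this kind.

### 3.1 Detection at the threshold

**Corollary 5.** *Under (C), strong detection is possible at $\lambda=\lambda_c$. In the setting of Theorem 3, let $x>0$ be a continuity point of the law of $\mathcal M_\theta$. The smallest Type-II error among tests with Type-I error at most $e^{-xS}$ converges to $\Pr(\mathcal M_\theta\le x)$.*

*Proof.* Both theorems give $\log L\to\infty$ in $\mathbb P_1$-probability, while $\mathbb P_0(L>b)\le1/b$. This proves the first claim, and shows that the test $\{\log L>xS\}$ has level $e^{-xS}$. Any test of that level has power at most $\mathbb P_\lambda(\log L>(x-\epsilon)S)+e^{-\epsilon S}$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

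## 4. Replicas, side information and two interpolations

From now on (C) is assumed and $N$ is large. Constants $c,C>0$ depend only on $P$ and on parameters declared fixed.

### 4.1 Side information and the Nishimori property

With independent Brownian motions $W_{ij}$ and $W_i$, let
$$Y_{ij}(t)=tx_i^*x_j^*/\sqrt N+W_{ij}(t),\qquad y_i(h)=hx_i^*+W_i(h).$$
Write $\mathbb P$ for this law and $\mathbb P_0$ for the law without drifts. Define
$$H_{t,h}(x)=\sum_{i<j}\Big(\frac{Y_{ij}(t)x_ix_j}{\sqrt N}-\frac{tx_i^2x_j^2}{2N}\Big)+\sum_i\Big(y_i(h)x_i-\frac h2x_i^2\Big).$$
Let $Z(t,h)=\int e^{H_{t,h}}dP^{\otimes N}$ and $\Phi=\log Z$. Then $Z(t,h)$ is the LR of the data up to $(t,h)$, and $Z(\lambda,0)$ has the law of $L$. Since $\mathbb EZ^{-1}=1$,
$$\mathbb EZ^{-s}\le1\quad(0\le s\le1),\qquad \mathbb E\Phi_-\le1.\tag{4}$$

Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples $x^1,x^2,\dots$, called replicas. Put $R_{ab}=x^a\cdot x^b/N$ and $Q=\langle R_{12}\rangle$. Given the data, $x^*$ is distributed as one more replica. This *Nishimori property* survives any reweighting by a function of the data.

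At fixed $t$, Itô's formula gives a martingale $M$, started at zero, with
$$d\Phi=\tfrac N2Q\,dh+dM,\qquad d[M]=NQ\,dh.\tag{5}$$
The tensors $T_j=\langle(x/\sqrt N)^{\otimes j}\rangle$ are martingales in each of $t$ and $h$. In $h$ they satisfy the filtering equation $dT_j=\sqrt N(T_{j+1}-T_j\otimes T_1)\cdot d\widehat W$, where $\widehat W$ is the innovation process. Hence $A_j:=\mathbb E\langle R_{12}^j\rangle=\mathbb E\|T_j\|^2$ is nonnegative and nondecreasing in $t$ and $h$, and
$$\partial_hA_j=ND_j,\qquad D_j:=\mathbb E\|T_{j+1}-T_j\otimes T_1\|^2.\tag{6}$$

### 4.2 Guerra's interpolation

Let $Z_v=\int\exp(\mu_v(x)+G_v(x)-\frac12C_v(x,x))\,d\pi(x)$. Here $G_v$ is centered Gaussian with covariance $C_v$, and $\pi,\mu_v,C_v$ may depend on $x^*$. Gaussian integration by parts gives
$$\frac d{dv}\frac1s\log\mathbb EZ_v^s=\mathbb E^{(s)}\Big\langle\dot\mu_v(x^1)-\frac{1-s}2\dot C_v(x^1,x^2)\Big\rangle,\tag{7}$$
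where $\mathbb E^{(s)}$ is the expectation tilted by $Z_v^s$. For $s=0$, the left side means $\frac d{dv}\mathbb E\log Z_v$. This is the method of Guerra (2003), with fractional moments as in Talagrand (2007).

For $H_{t,h}$ we have $\mu=\frac{Nt}2R_{1*}^2+NhR_{1*}$ and $C=\frac{Nt}2R_{12}^2+NhR_{12}$, each up to $t$ times a bounded function. Along a line with $\dot t=1$ and $\dot h=-q$, (7) therefore equals
$$\frac N4\mathbb E^{(s)}\big\langle2(R_{1*}-q)^2-(1-s)(R_{12}-q)^2\big\rangle-\frac{(1+s)N}4q^2+O(1).\tag{8}$$

### 4.3 The cavity interpolation

We use the cavity method of Talagrand (2011), for several systems at once. Write $\varepsilon=x_N$ and $R^-_{ab}=R_{ab}-\varepsilon_a\varepsilon_b/N$. Fix $t\le2$. System $j$ has parameters $h_j,r_j\in[0,1]$ and an exponent $z_j$ in a bounded subset of $\mathbb C$.

Under $\mathbb P_0$, $H_{t,h_j}$ is a centered Gaussian process minus half its variance. Multiply the Gaussian terms containing $\varepsilon$ by $\sqrt v$. Add $\sqrt{1-v}\,\varepsilon W'(r_j)$, where $W'$ is a new Brownian motion, and subtract half the new variance in place of the old one. Call the resulting partition function $Z_j^v$. For a function $f$ of replicas, each assigned to a system, set
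$$\nu_v(f)=\mathbb E_0\Big[\prod_j(Z_j^v)^{z_j}\langle f\rangle_v\Big],\qquad \nu=\nu_1.$$
Let $\bar\nu$ be $\nu$ with each $z_j$ replaced by its real part. At $v=0$, the last spins form an independent scalar channel observed at the times $r_j$.

Write $h_a,r_a$ for the parameters of the system of replica $a$, and put
$$\Delta_{ab}=tR^-_{ab}+h_a\wedge h_b-r_a\wedge r_b.$$

**Lemma 6.** *Suppose $f$ uses $n_j$ replicas of system $j$, and let $w_j=z_j-n_j$. Then*
$$\nu_v'(f)=\sum w_{ab}\,\nu_v(f\varepsilon_a\varepsilon_b\Delta_{ab}).$$
*The sum is over the following unordered pairs:*

- *two distinct replicas of $f$, with weight $1$;*
- *a replica of $f$ and a new one from system $j$, with weight $w_j$;*
- *two new replicas, with weight $w_iw_j$ if they come from systems $i<j$, and $w_j(w_j-1)/2$ if both come from system $j$.*

*Consequently, for each fixed $p\ge1$,*
$$\Big|\nu(f)-\sum_{l<p}\frac{\nu_0^{(l)}(f)}{l!}\Big|\le C\max_{a\ne b}\bar\nu(|f||\Delta_{ab}|^p).\tag{9}$$

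*Proof.* The integrand of $\nu_v(f)$ is $\prod_j(Z_j^v)^{w_j}$ times an unnormalized integral of $f$. The covariance of the Hamiltonians of $a$ and $b$ has derivative $\varepsilon_a\varepsilon_b\Delta_{ab}$. Gaussian integration by parts gives the listed terms, since the subtracted variances cancel those with $a=b$. For real exponents, $|\nu_v'(|f|)|\le C\nu_v(|f|)$. Grönwall's lemma then gives $|\nu_v(f)|\le C\bar\nu(|f|)$ in general, and Taylor's theorem gives (9). ∎

### 4.4 The scalar channel

Let $\mathsf m_r=\langle\varepsilon\rangle_r$ and $\mathsf v_r$ be the posterior mean and variance given $y_r$. As in (5) and (6),
$$g(r):=2\psi'(r)=\mathbb E\mathsf m_r^2,\qquad g'(r)=\mathbb E\mathsf v_r^2=\alpha_2-2\alpha_1+\alpha_0,$$
where
$$\alpha_2=\mathbb E\langle\varepsilon^2\rangle_r^2-g^2,\qquad \alpha_1=\mathbb E[\langle\varepsilon^2\rangle_r\mathsf m_r^2]-g^2,\qquad \alpha_0=\mathbb E\mathsf m_r^4-g^2.$$

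**Lemma 7.** *The function $\psi$ is smooth on $[0,\infty)$. For $r$ in a bounded set, the following hold.*

*(a) In every $L^p$, $\mathsf m_r=W_r+O(r)$ and $\log\Lambda_r=\frac12(W_r^2-r)+O(r^{3/2})$. Also $\alpha_2=1+\kappa^2r+O(r^{3/2})$, $\alpha_1=r+O(r^{3/2})$ and $\alpha_0=O(r^2)$.*

*(b) For $|s|\le1$, $\log\mathbb E\Lambda_r^s=s(1+s)\psi(r)+O(s^2r^3)$.*

*(c) For $0<s\le1$, $\log\mathbb E\Lambda(-y_r,r)^s\le\log\mathbb E\Lambda_r^s-c_0sr^3$. Here $c_0\ge0$, and $c_0>0$ if $\kappa\ne0$.*

## 5. Proof of the non-Gaussian limit

In this section and the next, $k\ge4$ and $\lambda=1+\theta\rho^{k-2}$. Note that
$$S=N\rho^k,\qquad S^2=N\rho^3,\qquad 1/S=\rho^{k-3}\le\rho.$$
Put
$$\ell=\log N,\qquad \tau=\rho\ell^{-4},\qquad t_0=\lambda-\tau.$$
The notation $\widetilde O$ hides powers of $\ell$.

We lower the signal strength to $t_0$, where the overlap concentrates, and compensate with side information. The central object is
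$$\Xi_N(u)=\frac1S\Big(\Phi(t_0,\tau\rho u)-\frac{N\tau\rho^2u^2}4\Big).$$
We will show that $\Xi_N$ converges to $\Xi$, and that $\Phi(\lambda,0)/S$ is asymptotically its maximum. The latter is a Hopf–Lax formula, known at leading order from Mourrat (2018). The limiting variational problem is of the kind that arises for the Burgers equation with Brownian data (Sinai, 1992).

### 5.1 Two estimates on the overlap

By (2), $1-t_0g'(r)=(1+o(1))\tau$ uniformly for $r\le3\ell\rho$. So for $h=\tau\rho u$ with $0\le u\le\ell$, the equation $q=g(t_0q+h)$ has a unique solution $q(h)\in[0,2\ell\rho]$, and this solution increases with $h$. Put $r(h)=t_0q(h)+h$. Uniformly in $u$,
$$q,\ r=(1+o(1))\rho u,\qquad \tau q-h=(\lambda-1)q-(1+o(1))\,2kc_*r^{k-1}.\tag{10}$$

We say an event holds *overwhelmingly* if its complement has $\mathbb E\langle\cdot\rangle$-probability $O(N^{-D})$ for every $D$, uniformly in the stated parameters.

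**Proposition 8.** *Fix $U>0$.*

*(i) For $t_0\le t\le\lambda$ and $h\le(\lambda-t)\rho U$, overwhelmingly $|R_{1*}|\le\ell\rho$.*

*(ii) At $(\lambda,0)$, overwhelmingly $R_{1*}\ge-\ell N^{-1/3}$.*

*(iii) At $(t_0,h)$ with $h\le\tau\rho\ell$, overwhelmingly $|R_{1*}-q(h)|\le\rho^{9/8}$.*

*(iv) $\mathbb E|\Phi(t_0,0)|=o(S)$.*

Next, define the rescaled fluctuation of the overlap,
$$B_N(u)=\frac{N\tau\rho}{2S}\big(Q(t_0,\tau\rho u)-q(\tau\rho u)\big).$$

**Proposition 9.** *(i) At $(t_0,\tau\rho u)$ with $u\le\ell$,*
$$\mathbb E\langle(R_{12}-q)^2\rangle\le\frac{C(1+u)\rho}{N\tau^2},\qquad\text{and hence}\qquad \mathbb EB_N(u)^2\le C(1+u).$$

*(ii) Fix $U>0$ and real numbers $\sigma_1,\dots,\sigma_d$. Let $X=\exp(\mathrm i\sum_j\sigma_j\Xi_N(u_j))$. Uniformly in $0\le u_1\le\dots\le u_d\le U$,*
$$\mathbb E[XB_N(u_d)]=\frac{\mathrm i}2\sum_j\sigma_ju_j^2\ \mathbb EX+o(1).$$

Propositions 8 and 9 are proved in Sections 7 and 6, respectively.

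### 5.2 Convergence of the process

**Proposition 10.** *$\Xi_N\rightsquigarrow\Xi$ locally uniformly, and $\limsup\mathbb E\max_{u\le\ell}\Xi_N(u)\le\mathbb E\mathcal M_\theta<\infty$.*

*Proof.* By (5),
$$\Xi_N(u)=p_N(u)+\int_0^uB_N(v)\,dv+e_N(u),\qquad e_N(u)=\frac{\Phi(t_0,0)+M(\tau\rho u)}S.$$
Here $p_N$ is deterministic and $p_N(0)=0$. By (10),
$$p_N'(u)=\frac{N\rho}{2S}(\tau q-h)=(1+o(1))\frac{\theta u}2-(1+o(1))kc_*u^{k-1}.$$
Proposition 9(i) gives $\mathbb EQ\le C\ell\rho$ for $u\le\ell$. Thus $\mathbb E[M](\tau\rho\ell)\le CN\tau\rho^2\ell^2=C\ell^{-2}S^2$. Doob's inequality and Proposition 8(iv) yield $\mathbb E\max_{u\le\ell}|e_N|\to0$. Since $\mathbb E\int_0^UB_N^2$ is bounded, $\Xi_N$ is tight in $C[0,U]$.

To identify the limit, let $G_N=\Xi_N-p_N$ and $\phi_N=\mathbb E\exp(\mathrm i\sum_j\sigma_jG_N(u_j))$. Differentiate in $u_d\ge u_{d-1}$ by Itô's formula. The quadratic variation contributes $O(N\tau\rho\,\mathbb EQ/S^2)=o(1)$. Proposition 9(ii) therefore gives
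$$\partial_{u_d}\phi_N=-\frac{\sigma_d}2\sum_j\sigma_ju_j^2\ \phi_N+o(1).$$
The characteristic function of $(\int_0^{u_j}B)_j$ solves this equation without error, because $\operatorname{Cov}(B(u_d),\int_0^{u_j}B)=u_j^2/2$. Induction on $d$, starting from $G_N(0)\to0$, proves convergence of the finite-dimensional laws.

On $[0,U]$, the maximum of $\Xi_N-e_N$ is bounded in $L^2$, so its mean converges. For large fixed $U$ and $U\le u\le\ell$,
$$p_N'(u)+B_N(u)\le B_N(u)-c_*u^3\le\frac{B_N(u)^2}{4c_*u^3}.$$
The integral of the right side over $[U,\ell]$ has mean at most $C/U$. The same bound for $\Xi$ shows that $\mathbb E\mathcal M_\theta<\infty$. Let $U\to\infty$. ∎

### 5.3 The Hopf–Lax formula

**Proposition 11.** *For every fixed $U$,*
$$\int_0^U\mathbb E\big(\Xi_N(u)-\Phi(\lambda,0)/S\big)_+\,du\to0.\tag{11}$$
*Moreover,*
$$\mathbb E\Phi(\lambda,0)/S\le\mathbb E\max_{u\le\ell}\Xi_N(u)+o(1).\tag{12}$$

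*Proof of (11).* Let $\bar\Phi$ be the conditional mean of $\Phi$ given $x^*$ and $Y(t_0)$. The Gaussian Poincaré inequality and Proposition 8(i) give
$$\mathbb E(\Phi-\bar\Phi)^2(\lambda,0)\le\tfrac12N\tau A_2\le C\ell^{-2}S^2,$$
$$\mathbb E(\Phi-\bar\Phi)^2(t_0,\tau\rho u)\le N\tau\rho uA_1\le C\ell^{-3}S^2.$$
So we may replace $\Phi$ by $\bar\Phi$ at both points.

Apply (8) conditionally, with $s=0$ and $q=\rho u$, along $h=(\lambda-t)\rho u$ for $t\in[t_0,\lambda]$. Use the inequality $2a^2-b^2\ge-2(a-b)^2$. By the Nishimori property and Cauchy–Schwarz,
$$\mathbb E\langle(R_{1*}-R_{12})^2\rangle=2\,\mathbb E(T_2,T_2-T_1\otimes T_1)\le2\sqrt{A_2D_1},$$
where $(\cdot,\cdot)$ is the Euclidean inner product. Hence the integral in (11) is at most
$$o(1)+\frac NS\int_{t_0}^\lambda\int_0^U\sqrt{A_2D_1}\,\big(t,(\lambda-t)\rho u\big)\,du\,dt.$$
In this range $A_2\le C\ell^2\rho^2$. By (6),
$$\int_0^UD_1\big(t,(\lambda-t)\rho u\big)\,du\le\frac{A_1(t,(\lambda-t)\rho U)}{N(\lambda-t)\rho}\le\frac{C\ell}{N(\lambda-t)}.$$
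The double integral thus contributes at most $C\ell^{3/2}\rho\sqrt{N\tau}/S=C\ell^{-1/2}$. ∎

*Proof of (12).* Let $\mathcal A=\{x:-\ell N^{-1/3}\le R_{1*}\le\ell\rho\}$ and $m(x)=\lfloor N(R_{1*})_+\rfloor/N$. We interpolate with an amount of side information that depends on the configuration:
$$\widetilde Z_t=\int_{\mathcal A}\exp\Big(H_{t,(\lambda-t)m(x)}(x)-\frac N4(\lambda-t)m(x)^2\Big)\,dP^{\otimes N}(x).$$
Write $m_a=m(x^a)$. The side information has covariance $N(\lambda-t)(m_1\wedge m_2)R_{12}$. So (7) gives
$$\frac d{dt}\mathbb E\log\widetilde Z_t=\frac N4\mathbb E\big\langle2(R_{1*}-m_1)^2-(R_{12}-m_1\wedge m_2)^2+(m_1\wedge m_2)^2-m_1^2\big\rangle+O(1).$$
This is at most $C\ell^2N^{1/3}$, and $\tau\ell^2N^{1/3}\le S^{2/3}$. Since $m$ takes at most $N$ values, all in $[0,\ell\rho]$,
$$\mathbb E\log\widetilde Z_\lambda\le\mathbb E\log\widetilde Z_{t_0}+o(S)\le S\,\mathbb E\max_{u\le\ell}\Xi_N(u)+\log N+o(S).$$

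It remains to bound $\Phi(\lambda,0)-\log\widetilde Z_\lambda=-\log\langle\mathbf 1_{\mathcal A}\rangle$. Chebyshev's inequality gives $P^{\otimes N}(\mathcal A)\ge\frac12$ for every $x^*$. The difference is therefore at most $\log2+2\sup_x|H_{\lambda,0}(x)|$, whose $L^2$ norm is polynomial in $N$. By Proposition 8(i) and (ii), the difference exceeds $\log2$ with superpolynomially small probability. Its mean is thus $O(1)$. ∎

*Proof of Theorem 3.* By (4), (12) and Proposition 10, the pairs $(\Xi_N,\Phi(\lambda,0)/S)$ are tight. Let $(\Xi,\zeta)$ be a subsequential limit. By (11) and the continuity of $\Xi$, we have $\zeta\ge\max\Xi$ almost surely. Along the subsequence, Fatou's lemma, (4) and (12) give
$$\mathbb E\mathcal M_\theta\le\mathbb E\zeta\le\liminf\frac{\mathbb E\Phi(\lambda,0)}S\le\limsup\frac{\mathbb E\Phi(\lambda,0)}S\le\mathbb E\mathcal M_\theta.$$
Hence $\zeta=\max\Xi$, and the means converge. ∎

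## 6. Proof of the cavity estimates

### 6.1 The variance of the overlap

We prove Proposition 9(i). The three-equation system below is classical (Talagrand, 2011, Chapter 1; El Alaoui et al., 2017). Here it has to be solved when it is nearly singular.

Use one system, with $t=t_0$, $z=1$ and $r=r(h)$. Let $\delta_{ab}=R_{ab}-q$ and $\delta^-_{ab}=R^-_{ab}-q$, so that $\Delta_{ab}=t_0\delta^-_{ab}$. Put
$$V_2=\nu(\delta_{12}^2),\qquad V_1=\nu(\delta_{12}\delta_{13}),\qquad V_0=\nu(\delta_{12}\delta_{34}).$$
Symmetry among the sites gives
$$\nu(\delta_{12}\delta_{cd})=\nu\big((\varepsilon_1\varepsilon_2-q)\delta^-_{cd}\big)+O(1/N).$$
The function on the right has $\nu_0$-mean zero, since $g(r)=q$. Apply (9) with $p=2$, and then with $p=1$ to return from $\nu_0$ to $\nu$. This yields
$$\nu(\delta_{12}\delta_{cd})=t_0\sum w_{ab}\,\alpha_{|\{a,b\}\cap\{1,2\}|}\,\nu(\delta_{ab}\delta_{cd})+O\big(N^{-1}+\nu(|\delta_{12}|^3)\big).$$
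By Proposition 8(iii), the error is $O(e)$, where $e=N^{-1}+\rho^{9/8}V_2$.

Since $\kappa^2=2$, Lemma 7(a) gives
$$(t_0\alpha_2,\ t_0\alpha_1,\ t_0\alpha_0)=(1-\tau+2r,\ r,\ 0)+\widetilde O(\rho^{3/2}).$$
Take $cd=12,13,34$. A new replica then has weight $-1,-2,-3$, respectively. As $|V_0|,|V_1|\le V_2$, we obtain
$$\begin{aligned}\tau V_2&=2r(V_2-V_1)+O(e),\\ \tau V_1&=r(V_2+V_1-2V_0)+O(e),\\ \tau V_0&=4r(V_1-V_0)+O(e).\end{aligned}$$
In the variables $\chi=V_2-2V_1+V_0$ and $\beta=V_1-V_0$, the system is triangular:
$$\tau\chi=O(e),\qquad(\tau+r)\beta=r\chi+O(e),\qquad\tau V_0=4r\beta+O(e).$$
Thus $V_2=\chi+2\beta+V_0\le Ce(\tau+r)/\tau^2$. Since $(\tau+r)/\tau^2=\widetilde O(1/\rho)$, the term $\rho^{9/8}V_2$ can be absorbed into the left side. Finally, $\tau+r\le C(1+u)\rho$. ∎

### 6.2 Approximate Gaussian integration by parts

We prove Proposition 9(ii). Use $d$ systems, with $t=t_0$, $h_j=\tau\rho u_j$ and $r_j=r(h_j)$. Put $s_j=\sigma_j/S$, and take $z_j=\mathrm is_j$ for $j<d$ and $z_d=1+\mathrm is_d$. After removing a deterministic phase from $X$, we have
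$$\nu(f)=\mathbb E[X\langle f\rangle],\qquad \bar\nu(f)=\mathbb E\langle f\rangle.$$

Since $q(h)$ is increasing, $\Delta_{ab}=t_0(R^-_{ab}-q(h_a\wedge h_b))$. Under $\bar\nu$, the replica with the larger $h$ may be replaced by $x^*$. Part (i) then gives, for all pairs,
$$\bar\nu(\Delta_{ab}^2)\le V,\qquad V=\widetilde O(\rho^2/S^2).$$

Let replicas 1 and 2 belong to system $d$, and write $q=q(h_d)$, $r=r_d$ and $f=\varepsilon_1\varepsilon_2-q$. By site symmetry and (9),
$$\mathbb E[X(Q-q)]=\nu_0(f)+\nu_0'(f)+O(V).\tag{13}$$
At $v=0$, the last spins follow the scalar channel weighted by $\xi=\prod_j\Lambda_{r_j}^{\mathrm is_j}$. Lemma 7(a) gives, in $L^2$,
$$\xi=1+\frac{\mathrm i}2\sum_js_j(W_{r_j}^2-r_j)+O(\rho^{3/2}/S),\qquad \mathsf m_r^2-q=W_r^2-r+O(\rho^{3/2}).$$
We have $\mathbb E\mathsf m_r^2=q$ exactly, and $\operatorname{Cov}(W_{r_j}^2,W_r^2)=2r_j^2$. Also $\nu_0(1)=\mathbb EX+O(\sqrt V)$ by (9). Therefore
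$$\nu_0(f)=\nu_0(1)\,\frac{\mathbb E[\xi(\mathsf m_r^2-q)]}{\mathbb E\xi}=\mathrm i\sum_js_jr_j^2\ \mathbb EX+O(\rho^{5/2}/S).$$

Each term of $\nu_0'(f)$ has the form
$$w_{ab}\,\nu_0(\Delta_{ab})\,\mathbb E[\xi\langle f\varepsilon_a\varepsilon_b\rangle]/\mathbb E\xi.$$
Replacing $\xi$ by 1 costs $O(\rho\sqrt V/S)$. A weight depends on the $s_j$ only if its pair contains a new replica. In that case the scalar average contains a posterior mean, which has size $O(\sqrt\rho)$. So setting every $s_j$ to zero in the weights costs $O(\sqrt{\rho V}/S)$. Only pairs within system $d$ remain, and
$$\nu_0'(f)=(\alpha_2-2\alpha_1+\alpha_0)\,\nu_0(\Delta_{12})+O(\sqrt{\rho V}/S).$$
The coefficient is $g'(r)$. By (9), $\nu_0(\Delta_{12})=t_0\mathbb E[X(Q-q)]+O(V+1/N)$.

Because $1/S\le\rho$, all these errors are $\widetilde O(\rho^{5/2}/S)$. Thus (13) becomes
$$(1-t_0g'(r))\,\mathbb E[X(Q-q)]=\frac{\mathrm i\rho^2}S\sum_j\sigma_ju_j^2\ \mathbb EX+o(\rho^2/S).$$
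The factor on the left is $(1+o(1))\tau$. Multiply by $N\rho/(2S)$ and use $N\rho^3=S^2$. ∎

## 7. Overlap localization

### 7.1 Fractional moments at fixed overlap

EKJ localize the overlap by interpolating at a fixed value of $R_{1*}$ and applying concentration of measure. At the threshold we need the finer information carried by fractional moments. The next lemma holds for every order $k$.

Let $\frac12\le t\le2$ and $0\le h\le1$, and put $\mathcal F(q)=\psi(tq+h)-tq^2/4$. For $m\in\mathbb Z/N$ with $|m|\le K^2+1$, let $Z_m$ be the part of $Z(t,h)$ coming from $R_{1*}\in[m,m+1/N)$.

**Lemma 12.** *Let $0<s\le1$, $0\le q\le1$ and $r=t|m|+h$. Then*
$$\log\mathbb EZ_m^s\le s(1+s)N\mathcal F(|m|)+Cs^2Nr^3-\mathbf 1_{m<0}\,sN(2h|m|+c_0r^3)+C,\tag{14}$$
$$\log\mathbb EZ^{-s}\le-s(1-s)N\mathcal F(q)+Cs^2N(tq+h)^3+C.\tag{15}$$

*Proof.* For $m\ge0$, integrate (8) from $(0,r)$ to $(t,h)$ with slope $m$, keeping the restriction on $R_{1*}$. The first square is at most $N^{-2}$, and the second has a favorable sign. At $(0,r)$, drop the restriction and use Lemma 7(b).

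For $m<0$, replace $x^*$ by $-x^*$ in the drifts. The matrix part of the Hamiltonian is unchanged. So $Z_m$ is $e^{-2Nh|m|+O(1)}$ times a partition function planted at $-x^*$, with overlap within $1/N$ of $|m|$. Repeat the argument, now using Lemma 7(c) as well.

For (15), use (8) with exponent $-s$ and no restriction. By the Nishimori property, the two squares combine to $(1-s)(R_{12}-q)^2\ge0$. Conclude with Lemma 7(b). ∎

Since $Z_m\le Z$, Cauchy–Schwarz gives
$$\mathbb E[Z_m/Z]\le\mathbb E(Z_m/Z)^{s/2}\le(\mathbb EZ_m^s\ \mathbb EZ^{-s})^{1/2}.\tag{16}$$
By (C) and (2), for $q$ in a bounded set,
$$\mathcal F(q)\le\tfrac14\big(t(t-1)q^2+2thq+h^2\big)-cq^k.\tag{17}$$

### 7.2 Proof of Proposition 8

There are $O(N)$ values of $m$. For (i)–(iii), it therefore suffices to bound (16) by $Ce^{-c\ell^2}$ for each excluded value. In (i) and (ii) we use $\mathbb EZ^{-s}\le1$.

*(i)* Let $|m|\ge\ell\rho/2$. Then $2th|m|+h^2\le t(\lambda-t)m^2$ and $(\lambda-1)m^2=o(|m|^k)$. So (17) gives $\mathcal F(|m|)\le-c|m|^k$. Take $s$ to be a small constant multiple of $|m|^{k-3}$. Then (14) is at most $C-cN|m|^{2k-3}\le C-c'\ell^5$.

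*(ii)* Let $m\le-\ell N^{-1/3}/2$. Since $k\ge4$, we have $|\lambda-1|=o(N^{-1/3})$, so $\mathcal F(|m|)\le o(|m|^3)$. Here $c_0>0$. For a small constant $s$, (14) is at most $C-cN|m|^3\le C-c'\ell^3$.

*(iii)* Put $\bar q=h/(1-t_0)$ and $F_0=h\bar q/4=\widetilde O(\rho^3)$. By (10), $q(h)=\bar q+\widetilde O(\rho^2)$. Completing the square in (17), and using (2), we get
$$\mathcal F(q)\le F_0-\tfrac14t_0(1-t_0)(q-\bar q)^2,\qquad \mathcal F(\bar q)\ge F_0-\widetilde O(\rho^4).$$
For $m<0$, replacing $|m|$ by $m$ in the square costs $t_0h|m|$. This is covered by the term $2h|m|$ in (14). With $b=|m-\bar q|$, (14) and (15) therefore give
$$\log(\mathbb EZ_m^s\ \mathbb EZ^{-s})\le C+sN\big(-\tfrac15\tau b^2+Csb^3+\widetilde O(s\rho^3+\rho^4)\big).$$
For $b\ge\rho^{9/8}/2$, take $s=\rho^{3/2}/b\le2\rho^{3/8}$. Every positive term in the parentheses is then $o(\tau b^2)$. Moreover $sN\tau b^2\ge c\ell^{-4}N\rho^{29/8}$, which grows polynomially because $N\rho^5\ge1$.

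*(iv)* At $(t_0,0)$, $\mathcal F(|m|)\le-c(\tau m^2+|m|^k)$. Take $s=\ell^2/S$. Then $s|m|^3=o(\tau m^2)$ for $|m|\le\ell^3\rho$, and $s|m|^3=o(|m|^k)$ otherwise. So (14) gives $\mathbb EZ^s\le\sum_m\mathbb EZ_m^s\le CN$. By Jensen's inequality, $\mathbb E\Phi\le C\ell/s=CS/\ell$. Now use (4). ∎

This completes the proof of Theorem 3.

## 8. When the order is three

Assume now that $\kappa^2<2$ and $0\le t\le1+\theta N^{-1/3}$. To treat both hypotheses together, take $n\in\{0,1\}$ and reweight $\mathbb P$ by $Z(t,0)^{n-1}$. Write $\mathbb E^n$ for the resulting expectation, and define $A_j$ and $D_j$ with it.

The matrix $Y(t)$ then has the planted law if $n=1$, and the null law if $n=0$. The conditional law of $(x^*,y)$ given $Y(t)$ is unchanged. Hence (6) and monotonicity in $h$ hold for both values of $n$. For $n=0$, this construction is the stochastic localization (Eldan, 2013) of the null Gibbs measure.

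**Proposition 13.** *Uniformly in $t$ and $n$,*
$$A_4(t,0)\le\frac{C}{N^2\max(1-t,N^{-1/3})^2}.$$

Given this bound, the characteristic function argument of EKJ extends to the threshold.

### 8.1 Proof of Theorem 4

Use one system, with $h=r=0$ and $z=n+\mathrm is$. Let $\phi(t)=\mathbb E_0Z(t,0)^z$. Itô's formula and site symmetry give
$$\phi'(t)=\frac{z(z-1)}4J,\qquad J=N\nu(\varepsilon_1\varepsilon_2R^-_{12}),\qquad z(z-1)=\pm\mathrm is-s^2.$$
At $v=0$, the last spins are i.i.d. from $P$. For $t\le1-N^{-1/3}$, (9) and Proposition 13 yield
$$J=tN\nu(R_{12}^2)+O(e),\qquad e=N^{-1/2}(1-t)^{-3/2},$$
$$N\nu(R_{12}^2)=J+\nu(\varepsilon_1^2\varepsilon_2^2)=J+\phi+O(e).$$
Hence $J=\frac t{1-t}\phi+O(N^{-1/2}(1-t)^{-5/2})$. For $t\ge1-N^{-1/3}$, we have $|J|\le NA_2+C\le CN^{1/3}$.

Since $\operatorname{Re}z(z-1)\le0$, integrating from $\phi(0)=1$ does not amplify the errors. This gives (3). Taking $s$ of order $\mu^{-1/2}$ gives the normal limit. Dividing (3) by $|s|$ and letting $s\to0$ gives the mean. ∎

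### 8.2 A crude bound

**Lemma 14.** *For every $\epsilon>0$ there is $\gamma>0$ such that $\mathbb E^n\langle\mathbf 1\{|R_{12}|>\epsilon\}\rangle\le Ce^{-\gamma N}$, uniformly in $t$, $n$ and $h\le\gamma$.*

*Proof.* Let $n=1$, and consider first the point $(1+\gamma,\gamma)$ with $\gamma$ small. By (17), $\mathcal F(|m|)\le-c$ for $|m|\ge\epsilon/3$. With a small constant $s$, (14) and (16) show that $|R_{12}|>\epsilon/2$ has probability at most $Ce^{-cN}$. For small $b>0$, it follows that $\mathbb E\langle\cosh(bNR_{12})\rangle\le Ce^{bN\epsilon/2}$. Since the $A_j$ are monotone, the same bound holds at all smaller $(t,h)$. Markov's inequality settles the case $n=1$.

This and (8) give $\mathbb E\Phi(t,0)=o(N)$. By (4), an event of the form $\{-2\le\Phi(t,0)\le o(N)\}$ has $\mathbb P$-probability at least $\frac12$. Its $\mathbb P_0$-probability is then at least $e^{-o(N)}$.

Under $\mathbb P_0$, $\Phi(t,0)$ is a $C\sqrt N$-Lipschitz function of standard Gaussians. Gaussian concentration first gives $\mathbb E_0\Phi(t,0)\ge-o(N)$. It then shows that $\mathbb P_0(\Phi(t,0)<-\gamma N/2)$ is exponentially small. Outside that event, the weight $Z(t,0)^{-1}$ is at most $e^{\gamma N/2}$. The case $n=0$ follows after decreasing $\gamma$. ∎

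### 8.3 Proof of Proposition 13

We first show that
$$A_6(t,0)\le CN^{-2}\qquad\text{for }t\ge\tfrac12.\tag{18}$$
The proof uses a differential inequality in the field, in the spirit of Aizenman et al. (1987).

*Step 1: a cavity identity.* Let $N^{-2/3}\le h\le\gamma$ and $\sigma=A_6^{1/6}+\sqrt h$. Use the system $(t,h)$ with exponent 1 and the system $(t,0)$ with exponent $n-1$, both with $r_j=0$. Replicas $1,2,3$ belong to the first system, and replica $0$ to the second. An overlap involving the second system is distributed as $R_{12}$ at $h=0$. So every overlap has sixth moment at most $A_6$ and satisfies Lemma 14.

Let $f=(R_{12}^-)^4$. By site symmetry, $A_5=\nu(\varepsilon_1\varepsilon_2f)+O(\sigma^3/N)$. Expand by (9) with $p=3$. At $v=0$, a term vanishes whenever some $\varepsilon_a$ has degree one. The surviving terms sum to
$$\nu_0(f\Delta_{12})+\frac{\kappa^2}2\nu_0(f\Delta_{12}^2)-\nu_0(f\Delta_{13}\Delta_{23})-(1-n)\,\nu_0(f\Delta_{10}\Delta_{20}).$$
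We have $\nu_0'(f\Delta_{12})=0$, for the same reason. So in all four terms, $\nu_0$ can be replaced by $\nu$ at the cost $O(\max\nu(f|\Delta_{ab}|^3))$. Using Lemma 14 and $1/N\le h^{3/2}$, we get
$$\begin{aligned}\frac{1-t}{t^2}A_5={}&\frac{\kappa^2}2A_6-\nu(R_{12}^4R_{13}R_{23})-(1-n)\,\nu(R_{12}^4R_{10}R_{20})\\&+O(h\sigma^4+\epsilon A_6).\end{aligned}\tag{19}$$
For large $N$, the implied constant does not depend on $\epsilon$.

*Step 2: positivity.* For any positive semidefinite matrix $\Gamma$,
$$\langle R_{12}^4\,(x^1)^\top\Gamma x^2\rangle=N^{-4}\big\|\langle x^{\otimes4}\otimes\Gamma^{1/2}x\rangle\big\|^2\ge0.$$
Taking $\Gamma=T_2(t,0)$ shows that $\nu(R_{12}^4R_{10}R_{20})\ge0$. Taking $\Gamma=T_2-T_1\otimes T_1$ shows that
$$\nu(R_{12}^4R_{13}R_{23})\ge\mathbb E^n(T_5\otimes T_1,\ T_1\otimes T_5)\ge A_6-2\sqrt{A_6D_5}-D_5.$$
The last step holds because $T_6$ is symmetric, so both tensor products lie at the same distance from it.

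The left side of (19) is at least $-C\sqrt h\,\sigma^5$, since $A_5\ge0$. Hence
$$\big(1-\tfrac{\kappa^2}2-C\epsilon\big)A_6\le2\sqrt{A_6D_5}+D_5+C\sqrt h\,\sigma^5.$$
As $\kappa^2<2$, we can fix $\epsilon$ so that the coefficient on the left is positive. Young's inequality and (6) then give
$$A_6\le C\big(h^3+N^{-1}\partial_hA_5\big).$$

*Step 3: integration.* Integrate over $[h,2h]$, using the monotonicity of $A_6$ and $0\le A_5\le A_6^{5/6}$. For $a(h)=A_6(t,h)/h^3$, and since $Nh^{3/2}\ge1$, this gives
$$a(h)\le C\big(1+a(2h)^{5/6}\big),\qquad N^{-2/3}\le h\le\gamma/2.$$
On $[\gamma/2,\gamma]$, $a$ is bounded. The maximum $a^*$ of $a$ on $[N^{-2/3},\gamma]$ thus satisfies $a^*\le C(1+(a^*)^{5/6})$, so $a^*\le C$. Since $A_6(t,0)\le A_6(t,N^{-2/3})$, (18) follows.

*Step 4: the fourth moment.* At $h=0$, expanding $A_4=\nu(\varepsilon_1\varepsilon_2R_{12}^3)$ by (9) with $p=2$ gives
$$(1-t)A_4\le C\big(N^{-1}\sqrt{A_4}+N^{-3}+\nu(|R_{12}|^5)\big).$$
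For $t\le\frac12$, Lemma 14 lets us absorb the last term. For $\frac12\le t\le1-N^{-1/3}$, use (18) and
$$C\nu(|R_{12}|^5)\le\frac{1-t}2A_4+\frac{C'A_6}{1-t}.$$
In both cases $A_4\le C/(N(1-t))^2$. For the remaining $t$, $A_4\le A_6^{2/3}\le CN^{-4/3}$. ∎

## 9. Conclusion

For every bounded, centered prior with a continuous transition, we have identified the limit law of the log-LR under the alternative at the reconstruction threshold. It is Gaussian on the scale $\sqrt{\log N}$ when $\kappa^2<2$, and non-Gaussian on a polynomial scale when $\kappa^2=2$. In both cases contiguity is already lost at $\lambda_c$.

We have not determined the null law when $\kappa^2=2$. Without contiguity it does not follow from Theorem 3, and the coefficient $1-\kappa^2/2$ used in Section 8 vanishes. Discontinuous transitions are outside the scope of this paper.

## Appendix. The scalar channel

**Proof of Lemma 7.** All derivatives of $\log\Lambda(y,r)$ of positive order are bounded. Repeated use of Itô's formula therefore shows that $\psi$ is smooth.

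For (a), Taylor expansion at $(0,0)$ gives the formulas for $\mathsf m_r$ and $\log\Lambda_r$. It also gives $\langle\varepsilon^2\rangle_r=1+\kappa W_r+O(r)$. The formulas for the $\alpha_i$ follow, since $\mathbb E\langle\varepsilon^2\rangle_r=1$.

For (b), note that $\|\Lambda_r^s-1\|_2=O(|s|r)$ and $\|\mathsf m_r^2\|_2=O(r)$. Hence
$$\frac d{dr}\log\mathbb E\Lambda_r^s=\frac{s(1+s)}2\,\frac{\mathbb E[\Lambda_r^s\mathsf m_r^2]}{\mathbb E\Lambda_r^s}=s(1+s)\psi'(r)+O(s^2r^2).$$

For (c), let $\Lambda_\pm=\Lambda(\pm\sqrt r\,z,r)$, with $z$ standard Gaussian. A change of measure and the symmetry of $z$ give
$$\mathbb E\Lambda_r^s-\mathbb E\Lambda(-y_r,r)^s=\tfrac12\mathbb E[(\Lambda_+-\Lambda_-)(\Lambda_+^s-\Lambda_-^s)]\ge cs\,\mathbb E[(\Lambda_+-\Lambda_-)^2;|z|\le1].$$
For $|z|\le1$, we have $\Lambda_+-\Lambda_-=\kappa r^{3/2}(z^3/3-z)+O(r^{5/2})$. If $\kappa\ne0$, the last expectation is thus at least $cr^3$ near zero. It is continuous and positive for $r>0$, because $\Lambda(\cdot,r)$ is analytic and not even. Since $\mathbb E\Lambda_r^s\le C$, taking logarithms proves (c). ∎

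**Proof of Lemma 1.** Lemma 7(a) gives $g'(r)=1+(\kappa^2-2)r+o(r)$. The cubic coefficient of $\psi$ is therefore $(\kappa^2-2)/12$. In view of (C), it only remains to show that $\psi(r)-r^2/4$ does not vanish to infinite order. We use a form of Borel summation.

For small $\epsilon>0$, the function $f(y,r)=\Lambda\log\Lambda-r^2/4$ is analytic on $|\operatorname{Im}y|\le\epsilon$, $|r|\le\epsilon$, and is bounded there by $Ce^{C|y|}$. Write $f=\sum_jf_j(y)r^j$, so that $|f_j(y)|\le C\epsilon^{-j}e^{C|y|}$.

Define $(Iu)(y)=y\int_0^yu$. Gaussian integration by parts gives $\mathbb E(Iu)(\sqrt rz)=r\,\mathbb Eu(\sqrt rz)$. By induction, $|I^ju(y)|\le\sup_{[0,y]}|u|\cdot|y|^{2j}/j!$. So $G=\sum_jI^jf_j$ is analytic in the strip and bounded by $Ce^{C|y|^2}$. For small $r$,
$$\psi(r)-r^2/4=\mathbb Ef(\sqrt rz,r)=\mathbb EG(\sqrt rz).$$
If the left side vanished to infinite order, all even derivatives of $G$ at zero would vanish. Then $G$ would be odd, and $\psi(r)=r^2/4$ for small $r$. This contradicts (C). ∎

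**Proof of Lemma 2.** Here $\kappa^2=1/(p(1-p))-4\le2$, and $x^2=1+\kappa x$ on the support of $P$. Hence $\mathsf v_r=1+\kappa\mathsf m_r-\mathsf m_r^2$. Since $d\mathsf m_r=\mathsf v_r\,d\widehat W_r$, Itô's formula gives
$$g''=(\kappa^2+4)\,\mathbb E\mathsf v_r^2-6\,\mathbb E\mathsf v_r^3<6\big(g'-(g')^{3/2}\big),\qquad r>0.$$
The inequality is Jensen's, and it is strict because $\mathsf v_r$ is not constant.

Recall that $g'(0)=1$. If $g'(r_1)\ge1$ for some $r_1>0$, then $g'$ would attain its maximum over $[0,r_1]$ at a positive point. There we would have $g'\ge1$ and $g''\ge0$, contradicting the inequality. So $g'<1$ on $(0,\infty)$, which gives (C).

If $\kappa^2<2$, then $k=3$ by Lemma 1. If $\kappa^2=2$, then
$$g''=6\,\mathbb E[\mathsf v_r^2(1-\mathsf v_r)]=6\,\mathbb E\big[-\kappa\mathsf m_r-3\mathsf m_r^2+O(|\mathsf m_r|^3)\big]=-18r+o(r).$$
Thus $\psi(r)=r^2/4-\frac38r^4+o(r^4)$. ∎
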